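# The Worst-Case Tolerance of the Graph Connection Laplacian to Weak False Matches in Square Jigsaw Puzzles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph connection Laplacian (GCL) algorithm of Huroyan, Lerman and Wu estimates the rotations of jigsaw pieces by rounding a top eigenvector. We determine, up to constant factors, how much affinity an adversary must put on false matches in order to defeat it. We consider puzzles with $n=m\times m$ pieces whose correct matches contain a grid-like graph with affinities of order one. The other matches join pieces at most $\ell$ apart in the solved puzzle and have total affinity at most $\epsilon$ at each piece. If $\epsilon\le c(n\ell)^{-2/3}$, the algorithm recovers all rotations exactly. Conversely, for $\ell\ge4$ and large $m$ divisible by 6, we construct a graph with $\epsilon=C_\delta(n\ell)^{-2/3}$ on which its accuracy is at most $1/4+\delta$. For bounded $\ell$, this threshold is polynomially larger than the spectral gap, which has order $1/n$. We also show that two passes of the same algorithm with signs in place of rotations tolerate $\epsilon\le c\ell^{-2}$, independently of $n$.

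## 1. Introduction

A square jigsaw puzzle is obtained by cutting an image into congruent squares, which are then shuffled and rotated. Huroyan, Lerman and Wu [9] proposed to find the rotations before the locations. They join pieces that seem to match, label each edge with a relative rotation and an affinity, and round the top eigenvector of the resulting matrix. The same eigenvector step appears in recent solvers [13].

Some matches are false, and the construction in [9] gives doubtful matches a small positive affinity. The theory in [9] shows that sufficiently small affinities do little harm. This paper asks how small they really have to be.

### 1.1. Previous Work

Singer [15] introduced the eigenvector method for angular synchronization, and Singer and Wu [16] developed the GCL. Bandeira et al. [2] proved a Cheeger inequality for it, and El Karoui and Wu [6] studied its stability under perturbations.

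Huroyan et al. [9, §3.2] assume that the rotations are correct on a connected spanning subgraph with spectral gap $\phi$, and that the affinities are perturbed by $\epsilon$ per row. For bounded degrees, they bound the sines of the principal angles between the computed and true eigenspaces by $O(\epsilon\sqrt n/\phi)$. The square grid has $\phi=\Theta(1/n)$, rather than the order $n^{-1/2}$ quoted there. On the grid, their bound is therefore informative for $\epsilon\ll n^{-3/2}$.

Filbir et al. [7] and Doherty et al. [5] proved deterministic error bounds on general weighted graphs; see also the review in [11, §2.2]. These bounds compare the perturbation with the spectral gap. In the worst case of our setting they require $\epsilon\ll1/n$.

Zhong and Boumal [19] obtained entrywise bounds for the complete graph with random noise. Abbe et al. [1] showed that weak recovery on grids is possible without a spectral gap, using other estimators and independent noise. Rugh [14] and Tian et al. [18] gave sufficient conditions for Perron–Frobenius properties of complex matrices. We know of no earlier work that identifies the threshold studied here.

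### 1.2. Our Contribution

Let $\epsilon$ bound the total affinity of the unreliable matches at a piece, and let $\ell$ bound their length. We show that, when the reliable matches form a grid-like graph, the GCL algorithm has worst-case tolerance
$$\epsilon\asymp(n\ell)^{-2/3}.$$
Below this order it recovers every rotation. Above it, its output can be almost as bad as a random guess. For bounded $\ell$, the admissible range thus extends from $n^{-1}$ to $n^{-2/3}$, and no further. We also show that a bound on principal angles cannot give this extension.

The exponent $2/3$ depends on the group. The table gives the order of the tolerance in three cases. The guarantees hold under Definition 2.1, and the last column lists the restrictions on the matching examples.

| Connection | Tolerance | Matching example |
|---|---|---|
| Signs | $\ell^{-2}$ | $2\le\ell\le m/2$ |
| Planar quarter-turns | $(n\ell)^{-2/3}$ | $\ell\ge4$, large $m$ divisible by 6 |
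| Rotations of a cube | $n^{-1}$ | $\ell\ge2$, large $m$ |

The first row suggests a remedy. A quarter-turn can be recovered one bit at a time, and the resulting algorithm tolerates $\epsilon$ of order $\ell^{-2}$.

The proofs use several classical tools: Delmotte's Harnack inequality [4], level-set estimates in the style of Talenti [17], the ground state substitution for Schrödinger operators, Hilbert's curve [8] and McShane's extension [12]. Recovering one bit at a time is the idea behind multistage decoding [10].

### 1.3. Structure of This Paper

§2 formulates the problem; §3 proves exact recovery below the threshold; §4 constructs the matching example; §5 treats signs, the two-pass algorithm and cubes; and §6 concludes with open questions.

## 2. Mathematical Formulation and Notation

We describe the model in §2.1 and explain the exponent informally in §2.2.

### 2.1. Setting and Notation

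We index the pieces by their true locations $V=\{1,\dots,m\}^2$ and put $n=m^2$. The algorithm does not use this indexing, so shuffling plays no role. We write $|x-y|$ for the taxicab distance. A *grid edge* is a pair with $|x-y|=1$.

The unknown rotations are $z_x\in\mathbb Z_4=\{1,i,-1,-i\}$. A *connection graph* on $V$ gives each of its edges an affinity $w_{xy}=w_{yx}>0$ and a connection $r_{xy}=\bar r_{yx}\in\mathbb Z_4$.

**Definition 2.1.** Let $\epsilon>0$, and let $K\ge1$ and $1\le\ell\le2m$ be integers. An *$(\epsilon,\ell,K)$-graph* is a connection graph whose edges split into two classes.

1. The *reliable* edges satisfy $r_{xy}=z_x\bar z_y$, $1/K\le w_{xy}\le1$ and $|x-y|\le K$. The endpoints of every grid edge are joined by a path of at most $K$ reliable edges.
2. The *unreliable* edges have arbitrary connections and satisfy $|x-y|\le\ell$. Their affinities sum to at most $\epsilon$ at each vertex.

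For $K=1$, the reliable edges form the grid with unit affinities. Larger $K$ allows diagonal edges and small holes. The choice $\ell=2m$ imposes no restriction on lengths.

Let $S_{xy}=w_{xy}r_{xy}$, $d_x=\sum_yw_{xy}$ and $D=\operatorname{diag}(d_x)$. A *top eigenvector* is an eigenvector of $D^{-1}S$ for its largest eigenvalue $1-\lambda$. Equivalently, it attains
$$\lambda=\min_{u\ne0}\frac{Q(u)}{u^*Du},\qquad Q(u)=\sum_{\{x,y\}}w_{xy}|u_x-r_{xy}u_y|^2. \tag{1}$$
The following is the algorithm of [9] in complex notation. The two real eigenvectors used there correspond to $u$ and $iu$.

> **Algorithm 1 (GCL).** Compute a top eigenvector $u$. For each $x$, return an element $\hat z_x\in\mathbb Z_4$ nearest to $u_x$.

The *accuracy* is the largest fraction of pieces with $\hat z_x=\omega z_x$, over $\omega\in\mathbb Z_4$. Recovery is *exact* if the accuracy is 1. The vector $u$ has an arbitrary global phase. Our guarantee fixes it by making any one entry positive. Our lower bound holds for every phase and every way of breaking ties.

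Replacing $r_{xy}$ by $\bar z_xr_{xy}z_y$ and $u_x$ by $\bar z_xu_x$ preserves (1). In the proofs we may therefore take $z\equiv1$. We write $L$ for the Laplacian of the reliable edges,
$$(Lf)_x=\sum_{y:\ \{x,y\}\text{ reliable}}w_{xy}(f_x-f_y).$$
The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line.

### 2.2. The Source of the Exponent

This paragraph is heuristic and is not used in the proofs. Unreliable edges can turn the phase of $u$ by about $\epsilon\ell$ per grid step. They also act as a potential of size $\epsilon$, which can change $|u|$ by a constant factor over a distance $\epsilon^{-1/2}$. The potential can therefore confine $u$ to a corridor of width $\epsilon^{-1/2}$ and length $n\epsilon^{1/2}$. Along this corridor the phase can turn by $\epsilon^{3/2}n\ell$, which has order one when $\epsilon\asymp(n\ell)^{-2/3}$.

## 3. Exact Recovery Beyond the Spectral Gap

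The following theorem controls all phases of the top eigenvector, even when its moduli are far from constant.

**Theorem 3.1.** *For every $K$ there are $c,C>0$ with the following property. If an $(\epsilon,\ell,K)$-graph satisfies $\kappa:=\epsilon(n\ell)^{2/3}\le c$, then its top eigenvalue is simple, its top eigenvector $u$ has no zero entry, and*
$$\left|\arg\frac{u_x\bar z_x}{u_y\bar z_y}\right|\le C\kappa<\frac\pi4\qquad\text{for all }x,y\in V.$$
*In particular, Algorithm 1 recovers the rotations exactly.*

We prove two lemmas in §3.1 and the theorem in §3.2.

### 3.1. Two Properties of the Reliable Graph

**Lemma 3.2.** *There is $H=H(K)\ge1$ with the following property. If $v>0$ and $|Lv|\le\beta v$ on $V$, then $v_x\le He^{3\beta R^2}v_y$ whenever $R\ge1$ and $|x-y|\le R$.*

*Proof.* Tile $\mathbb Z^2$ with mirror copies of the reliable graph, and join adjacent mirror-image vertices by edges of affinity 1. Extending $v$ by reflection preserves $|Lv|\le\beta v$.

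The resulting graph has bounded degrees, affinities in $[1/K,1]$, and a graph distance comparable to $|x-y|$. It therefore inherits volume doubling and the Poincaré inequality from $\mathbb Z^2$ [3]. We may add loops so that all vertices have the same total weight, at least half of it on the loop. This does not change $L$.

For such graphs, Delmotte's continuous-time parabolic Harnack inequality [4, §2] gives the following. Every nonnegative solution of $\partial_th=-Lh$ on $[0,\infty)\times\mathbb Z^2$ satisfies
$$h(R^2,x)\le H\,h(2R^2,y)\qquad(R\ge1,\ |x-y|\le R).$$
Take $h(t)=e^{-tL}v$. Since $e^{-tL}$ preserves positivity, $|\partial_th|=|e^{-tL}Lv|\le\beta h$. Hence $e^{-\beta t}v\le h(t)\le e^{\beta t}v$, and the lemma follows. ∎

For a square $B\subseteq V$, the *cell* of $B$ is the union of all paths of at most $K$ reliable edges that start in $B$. Its vertex set $B^+$ satisfies $|B^+|\le C|B|$. For $A\subseteq V$, let $\partial A$ be the set of reliable edges with exactly one endpoint in $A$. Let $\partial_BA$ consist of those that lie in the cell of $B$.

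**Lemma 3.3.** *For all such $A$ and $B$, we have $\min\{|B^+\cap A|,\ |B^+\setminus A|\}\le C|\partial_BA|^2$.*

*Proof.* Let $p$ be the number of grid edges in $B$ with exactly one endpoint in $A$. Call a row or column of $B$ *mixed* if it meets both $A$ and its complement. There are at most $p$ mixed lines.

If no line lies inside $A$, then every point of $B\cap A$ lies in a mixed row and a mixed column, so $|B\cap A|\le p^2$. The same applies to the complement. If one line lies inside $A$ and another outside, they are parallel. All perpendicular lines are then mixed, so $|B|\le p^2$. After possibly replacing $A$ by its complement, we thus have $|B\cap A|\le p^2$.

Each of the $p$ grid edges has a reliable detour containing an edge of $\partial_BA$, so $p\le C|\partial_BA|$. Finally, every vertex of $B^+\cap A$ is within $K$ reliable steps of $B\cap A$ or of an edge of $\partial_BA$. Hence $|B^+\cap A|\le C(p^2+|\partial_BA|)\le C|\partial_BA|^2$. ∎

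### 3.2. Proof of Theorem 3.1

Call a nonzero vector $u$ *regular* if its entries lie in a closed sector of angle $\pi/2$ and
$$|u_y|\le4H|u_x|\qquad\text{whenever }|x-y|\le\ell. \tag{2}$$
A regular vector has no zero entry. Steps I–III show that a regular top eigenvector satisfies both conditions strictly, and that it obeys the required phase bound. Step IV removes the assumption of regularity.

Let $u$ be a regular top eigenvector. After a global rotation, write $u_x=|u_x|e^{i\theta_x}$ with $|\theta_x|\le\pi/4$.

**Step I: The modulus varies slowly.** The constant vector in (1) gives $\lambda\le2K\epsilon$. The eigenvalue equation is
$$(Lu)_x=\lambda d_xu_x-\sum_{y:\ \{x,y\}\text{ unreliable}}w_{xy}(u_x-r_{xy}u_y). \tag{3}$$
By (2), $|Lu|\le C\epsilon|u|$. The vector $v=\operatorname{Re}u$ satisfies $|u|/\sqrt2\le v\le|u|$. Therefore $|Lv|\le\beta v$ with $\beta=C\epsilon$.

Since $\epsilon\ell^2=\kappa(\ell/m)^{4/3}\le3\kappa$, we may assume $\beta\ell^2\le1/5$. Lemma 3.2 then improves the constant in (2) to $2\sqrt2H<4H$.

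Put
$$\rho=\min\{m,\lfloor\beta^{-1/2}\rfloor\},$$
so that $\ell\le2\rho$. Lemma 3.2 also shows that $|u|$ varies by at most a factor $C$ on the cell of any square of side at most $4\rho$.

**Step II: Phase differences are small on average across each level.** Let $\tau$ lie between $\min\theta$ and $\max\theta$ and differ from every $\theta_x$. Put $A=A_\tau=\{x:\theta_x>\tau\}$. For an edge $e=\{x,y\}$, write $c_e=|u_x||u_y|$ and $\vartheta_e=|\theta_x-\theta_y|$. We prove that
$$\sum_{e\in\partial A}c_e\vartheta_e\le C\epsilon\ell\sum_{e\in\partial A}c_e. \tag{4}$$

Multiply $(Su)_x=(1-\lambda)d_xu_x$ by $\bar u_x$ and sum over $x\in A$. The terms with both endpoints in $A$ form conjugate pairs. Hence
$$\sum_{x\in A,\ y\notin A}w_{xy}\operatorname{Im}(\bar u_xr_{xy}u_y)=0.$$
A reliable edge contributes $-w_ec_e\sin\vartheta_e$, where $0<\vartheta_e\le\pi/2$. It follows that
$$\sum_{e\in\partial A}c_e\vartheta_e\le C\sum_{\substack{e\text{ unreliable}\\ e\text{ leaves }A}}w_ec_e. \tag{5}$$

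Cover $V$ by squares of side $\min\{2\ell,m\}$ so that each vertex lies in at most nine squares and each pair at distance at most $\ell$ lies in a common square. In one such square $B$, the unreliable edges leaving $A$ have total affinity at most $\epsilon k$, where $k=\min\{|B\cap A|,|B\setminus A|\}$. By Lemma 3.3,
$$k\le2\ell\sqrt k\le C\ell|\partial_BA|.$$
The modulus $|u|$ is constant on the cell of $B$ up to a factor $C$, and each reliable edge lies in at most $C$ cells. Summing over $B$ turns (5) into (4).

**Step III: The range of the phase is small.** Now cover $V$ by at most $4n/\rho^2$ squares of side $\rho$, with each vertex in at most four squares. Each reliable edge lies in at least one and at most $C$ of their cells.

By (4) and Step I, for each level $\tau$ there is a square $B$ such that $\partial_BA_\tau$ is nonempty and the unweighted average of $\vartheta_e$ over it is at most $C\epsilon\ell$. At least half of these edges then satisfy $\vartheta_e\le a:=2C\epsilon\ell$. We *charge* $\tau$ to this square.

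Fix $B$, and let $\tau_1<\dots<\tau_J$ be levels charged to $B$ with consecutive differences greater than $2a$. Let $k_j$ count the vertices of $B^+$ with $|\theta_x-\tau_j|\le a$. These vertex sets are disjoint. The $j$th contains both endpoints of at least half the edges of $\partial_BA_{\tau_j}$. Thus $k_j\ge1$, and Lemma 3.3 gives
$$k_j\ge c|\partial_BA_{\tau_j}|\ge c\,\min\Big\{\sum_{p<j}k_p,\ \sum_{p>j}k_p\Big\}^{1/2}.$$

Put $s_j=k_1+\dots+k_j$. The indices for which the first sum attains the minimum form an initial segment. On this segment, $s_j-s_{j-1}\ge\max\{1,c\sqrt{s_{j-1}}\}$, so $\sqrt{s_j}$ grows by at least a constant at each step. Since $s_j\le|B^+|\le C\rho^2$, the segment has at most $C\rho$ indices. The same argument from the other end gives $J\le C\rho$.

By choosing a maximal such family, we cover all levels charged to $B$ with at most $C\rho$ intervals of length $4a$. Summing over the squares yields
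$$\max\theta-\min\theta\le C\frac{\epsilon\ell n}{\rho}\le C\big(\epsilon\ell m+\epsilon^{3/2}\ell n\big)\le C\kappa. \tag{6}$$
The last inequality uses $\epsilon\ell m=\kappa(\ell/m)^{1/3}$ and $\epsilon^{3/2}\ell n=\kappa^{3/2}$. For small $\kappa$, the bound in (6) is less than $\pi/4$.

**Step IV: Continuation from the clean graph.** Multiply all unreliable affinities by $\sigma\in[0,1]$. Steps I–III apply uniformly in $\sigma$. They show that every regular top eigenvector lies in the interior of the set of regular vectors.

Let $I$ be the set of $\sigma$ for which some top eigenvector is regular. It contains 0. It is closed, because the regular unit vectors form a compact set.

If $\sigma\in I$, the regular vectors form a nonempty, open and closed subset of the unit sphere of the top eigenspace. If that space had dimension at least two, its sphere would be connected and would contain a vector with a zero entry. This is impossible, so the top eigenvalue is simple. Its eigenvector then depends continuously on $\sigma$, so $I$ is open in $[0,1]$. Hence $1\in I$, and (6) proves the theorem. ∎

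## 4. A Matching Lower Bound

This section shows that Theorem 3.1 is optimal up to constants, even when every true match is present with affinity 1. Here $K=1$, so $c$ and $C$ are absolute constants.

**Theorem 4.1.** *For every $\delta>0$ there is $C_\delta$ with the following property. Let $m\ge C_\delta$ be divisible by 6, let $4\le\ell\le2m$, and let $z\in\mathbb Z_4^V$. There is an $(\epsilon,\ell,1)$-graph with*
$$\epsilon=C_\delta(n\ell)^{-2/3}$$
*and at most eight edges per vertex on which Algorithm 1 has accuracy at most $1/4+\delta$, for every choice of the top eigenvector.*

§4.1 shows how false matches create a potential; §4.2 constructs a corridor and a phase along it; and §4.3 proves that the top eigenvector follows this phase.

### 4.1. Building a Potential from False Matches

We use the following identity for a single edge. If $u_x=v_xf_x$, $u_y=v_yf_y$ and $p=w_{xy}\bar v_xr_{xy}v_y$, then expanding the square gives
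$$\begin{aligned}w_{xy}|u_x-r_{xy}u_y|^2={}&\Big(w_{xy}-\frac{\operatorname{Re}p}{|v_x|^2}\Big)|u_x|^2+\Big(w_{xy}-\frac{\operatorname{Re}p}{|v_y|^2}\Big)|u_y|^2\\&+\operatorname{Re}p\,|f_x-f_y|^2+2\operatorname{Im}p\,\operatorname{Im}(\bar f_xf_y).\end{aligned} \tag{7}$$
We write $\deg x$ for the number of grid edges at $x$.

**Lemma 4.2.** *There is an absolute constant $0<\eta<1$ with the following property. Let 6 divide $m$. Let $\psi>0$ satisfy $|\log(\psi_x/\psi_y)|\le\eta$ on grid edges. Let $0<\mu\le\eta$, and let $P:V\to\mathbb R$ satisfy $|P|\le\eta\mu$.*

*Then there is a set $E_1$ of vertical edges of lengths 2 and 4, two at each vertex, with affinities in $(0,2\mu]$, such that for all $u=\psi f$,*
$$\sum_{E_1}w_{xy}\big(|u_x+u_y|^2-\mu|u_x|^2-\mu|u_y|^2\big)-\mu\sum_x(\deg x)|u_x|^2=\sum_xP_x|u_x|^2-T(f),$$
*where*
$$0\le T(f)\le\frac14\sum_{\text{vertical grid edges}}\psi_x\psi_y|f_x-f_y|^2.$$

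*Proof.* Split each column into blocks of six consecutive vertices. Split each block by parity into two triples, and join each triple into a triangle. By (7) with $v=\psi$ and $r=-1$, the identity holds with $T(f)=\sum_{E_1}w_{xy}\psi_x\psi_y|f_x-f_y|^2$, provided that
$$\sum_{y:\ \{x,y\}\in E_1}\frac{w_{xy}}\mu\Big(1-\mu+\frac{\psi_y}{\psi_x}\Big)=\deg x+\frac{P_x}\mu\qquad(x\in V).$$
On a triangle $\{x,y,y'\}$, this is an $O(\eta)$ perturbation of the invertible system with coefficients 2 and right-hand sides $\deg x$. That system has the solution
$$w_{xy}/\mu=(\deg x+\deg y-\deg y')/4\in[1/2,\,5/4].$$
For small $\eta$, the perturbed solution lies in $(0,2]$. Each difference in $T$ is a sum of at most four differences along vertical grid edges. Since $w_{xy}\le2\eta$, the bound on $T$ follows for small $\eta$. ∎

We next define the function $\psi$ that we will use. Let $\Omega\subseteq V$ be nonempty, let $\operatorname{dist}(x)$ be the distance from $x$ to $\Omega$, and let $\rho\le m$ be a positive integer. Extend
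$$\varphi_x=\exp\big(-(\operatorname{dist}(x)-2\rho)_+/\rho\big)$$
to $\mathbb Z^2$ by repeated reflection in the sides of $[\frac12,m+\frac12]^2$. Let $\psi_x$ be the average of $\varphi$ over $x+\{-\rho,\dots,\rho\}^2$. Then $\psi=1$ on $\Omega$, and
$$\psi_x\le\min\{1,e^{4-\operatorname{dist}(x)/\rho}\},\qquad\Big|\log\frac{\psi_x}{\psi_y}\Big|\le\frac{|x-y|}\rho,\qquad|L\psi|\le\frac{C\psi}{\rho^2}. \tag{8}$$
The first two bounds follow from the definition. For the third, symmetry shows that $L\psi$ agrees with the Laplacian on $\mathbb Z^2$. A second difference of $\psi$ is $(2\rho+1)^{-2}$ times a sum of $2(2\rho+1)$ first differences of $\varphi$, each of size at most $C\psi_x/\rho$.

### 4.2. A Corridor Along the Hilbert Curve

Fix a large integer $M$ depending on $\delta$, and then a large $M_1$ depending on $M$. Until the last step of the proof, assume $m\ge M_1\ell$. Choose a power of two $q$ with $(m/\ell)^{1/3}\le q<2(m/\ell)^{1/3}$, and put
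$$N=q^2,\qquad g=\Big\lfloor\frac m{(M+2)q}\Big\rfloor,\qquad b=Mg,\qquad\rho=\Big\lfloor\frac g{M^2}\Big\rfloor. \tag{9}$$
Thus $g\asymp(n\ell)^{1/3}/M$. By increasing $M_1$, we can make $N$, $\rho$ and $g/\ell$ as large as we wish.

**Rooms and doors.** Place $q$ intervals of $b$ integers, in order, in $\{1,\dots,m\}$. Between the $p$th interval and the next, leave a gap of $(j+1)g$ integers, where $2^j$ is the largest power of two dividing $p$. Call $j$ the *level* of this gap. The intervals fit, since the gaps have total length at most
$$gq\sum_{j\ge0}(j+1)2^{-j-1}=2gq.$$
The products of these intervals are $N$ square *rooms*, separated by horizontal and vertical *strips* that come from the gaps. Their union $\Omega_0$ satisfies
$$|\Omega_0|=Nb^2\ge(1-6/M)n\ge n/2. \tag{10}$$

List the rooms $B_1,\dots,B_N$ in Hilbert order. Consecutive rooms are then neighbors in the $q\times q$ array, and every aligned $2^j\times2^j$ block of rooms occupies consecutive positions.

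The *door* between $B_s$ and $B_{s+1}$ is the rectangle joining their facing sides. It has width $b$ and some length $a_s\ge g$. The doors are disjoint, so
$$\sum_sa_s\le n/b\le2Nb. \tag{11}$$
Let $\Omega$ be the union of the rooms and doors, and let $\psi$ be as in (8).

**The phase.** Each aligned $2\times2$ block of rooms contains a horizontal door. Choose one in each block and call it *active*. Put $\Delta=8\pi/N$.

In every row of an active door, number the first $g$ vertices $1,\dots,g$ in the direction from $B_s$ to $B_{s+1}$. Let $E_2$ consist of the pairs $(k,k+\ell)$, $1\le k\le g-\ell$, in all these rows. Let $\nu_j\le\ell$ be the number of such pairs that span the grid edge $(j,j+1)$. Since $\sum_j\nu_j=\ell(g-\ell)\ge\ell g/2$, there is $t$ with
$$\sum_{j=1}^{g-1}\arcsin(t\nu_j)=\Delta,\qquad0<t\le\frac{2\Delta}{\ell g}. \tag{12}$$

Define $\theta$ on $\Omega$ as follows. It vanishes on $B_1$. It increases by $\arcsin(t\nu_j)$ along each numbered edge $(j,j+1)$, and it does not change along any other grid edge inside $\Omega$. Its increments are at most $C/(Ng)$, and
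$$|\theta_x-2\pi s/N|\le\Delta\qquad(x\in B_s). \tag{13}$$

Rooms that are far apart in the Hilbert order are separated by thick strips. The next lemma uses this to bound the leakage through the walls.

**Lemma 4.3.** *The function $\theta$ extends to $V$ so that*
$$\sum_{\text{grid edges }\{x,y\}\not\subseteq\Omega}\psi_x\psi_y|\theta_x-\theta_y|^2\le\frac C{MN}.$$

*Proof.* We first show that, for $x,y\in\Omega$ and integers $j\ge0$,
$$|\theta_x-\theta_y|\le\begin{cases}C4^j/N,&\text{if }|x-y|\le(j+1)g,\\ C|x-y|/(Ng),&\text{if }|x-y|\le g.\end{cases} \tag{14}$$
Suppose $|x-y|\le(j+1)g$. Then $x$ and $y$ are not on opposite sides of any strip of level at least $j$.

Each point of $\Omega$ lies in at most one strip. If $x$ or $y$ lies in a strip, move it along its door into one of the two end rooms. Choose the side on which the other point lies, or the same side for both if they share a strip. The resulting rooms are not separated by any strip of level at least $j$, so their indices differ by less than $4^j$. Each move changes $\theta$ by at most $\Delta$. This gives the first bound.

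If $j=0$, the two rooms coincide. Either $x$ and $y$ lie in the same door, or each move has length at most $|x-y|$. In both cases the bound on the increments gives the second estimate.

Now give each grid edge $e$ the length $A\,16^{\operatorname{dist}(e)/g}/(Ng)$. Here $\operatorname{dist}(e)$ is the larger distance of its endpoints from $\Omega$, and $A$ is a large absolute constant. We claim that $\theta$ is 1-Lipschitz on $\Omega$ for the resulting path metric $\operatorname{dist}'$.

For a path of at most $g$ edges, this follows from the second bound in (14). Cut a longer path into pieces of between $g$ and $2g$ edges, and assign to each cut point a nearest point of $\Omega$. Suppose that a piece has distance $d$ from $\Omega$. The points assigned to its ends are then at most $2d+6g$ apart. By (14), their phases differ by at most $C16^{d/g}/N$. For large $A$, this is at most the length of the piece, which proves the claim.

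Extend $\theta$ by McShane's formula $\theta_x=\min_{y\in\Omega}(\theta_y+\operatorname{dist}'(x,y))$. The extension is 1-Lipschitz. By (8) and $g\ge M^2\rho$, the sum in the lemma is at most
$$\frac C{(Ng)^2}\sum_{x\notin\Omega}e^{-\operatorname{dist}(x)/\rho}.$$
The set $\Omega$ is a union of $2N-1$ rectangles, whose total perimeter is at most $CNb$ by (11). Hence at most $CN(b+d)$ vertices have distance exactly $d\ge1$ from $\Omega$. The last display is therefore at most $Cb\rho/(Ng^2)\le C/(MN)$. ∎

### 4.3. Proof of Theorem 4.1

**Step I: The graph.** Give all grid edges affinity 1 and connection 1. For $(k,k+\ell)\in E_2$, let $\alpha=\theta_{k+\ell}-\theta_k\in[0,\Delta]$, and set
$$r_{k,k+\ell}=-i,\qquad w_{k,k+\ell}=t/\cos\alpha.$$
We will also add the edges $E_1$ of Lemma 4.2, with connection $-1$. Put $\mu=C_0(\rho^{-2}+t)$ for a large absolute constant $C_0$, and define
$$F(u)=Q(u)-\mu\,u^*Du,\qquad\gamma=\frac1{nN}.$$

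Write $f=u/\psi$ on $V$ and $h=e^{-i\theta}u$ on $\Omega$. Apply (7) with $v=e^{i\theta}$ to $E_2$ and to the grid edges inside $\Omega$. Apply it with $v=\psi$ to the other grid edges. On $E_2$ we have $p=t\tan\alpha-it$. On a numbered grid edge $(j,j+1)$ we have $\operatorname{Im}p=t\nu_j$. On all other grid edges, $p$ is real.

Let $Y_x$ be the total coefficient of $|u_x|^2$ that comes from the first line of (7) for these edges, and from the contribution of $E_2$ to $-\mu u^*Du$. Then
$$Y_x=(L\psi)_x/\psi_x+O(g^{-2}+t)=O(\rho^{-2}+t).$$
For large $C_0$ and $M_1$, Lemma 4.2 therefore applies with $P=\gamma\mathbf 1_{V\setminus\Omega_0}-Y$. Adding its edges completes the graph and gives the exact identity
$$\begin{aligned}F(u)={}&\sum_{\{x,y\}\subseteq\Omega}\cos(\theta_x-\theta_y)|h_x-h_y|^2+\sum_{E_2}t\tan\alpha\,|h_x-h_y|^2+J(h)\\&+\sum_{\{x,y\}\not\subseteq\Omega}\psi_x\psi_y|f_x-f_y|^2-T(f)+\gamma\sum_{x\notin\Omega_0}|u_x|^2.\end{aligned} \tag{15}$$
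Here the sums over $\{x,y\}$ run over grid edges, and
$$J(h)=2t\sum_{(k,k+\ell)\in E_2}\Big[\sum_{j=k}^{k+\ell-1}\operatorname{Im}(\bar h_jh_{j+1})-\operatorname{Im}(\bar h_kh_{k+\ell})\Big].$$

Each vertex meets at most four unreliable edges, all of length at most $\ell$. By (9) and (12), their total affinity is at most
$$4\mu+4t\le C(\rho^{-2}+t)\le CM^6(n\ell)^{-2/3}. \tag{16}$$

**Step II: Energy bounds.** Let $\mathcal E(h)$ be the sum of $|h_x-h_y|^2$ over the grid edges inside $\Omega$. The bracket in $J(h)$ equals
$$\sum_{j=k}^{k+\ell-1}\operatorname{Im}\big(\overline{(h_j-h_k)}\,(h_{j+1}-h_j)\big).$$
By Cauchy–Schwarz, its modulus is at most $\ell\sum_{j=k}^{k+\ell-1}|h_{j+1}-h_j|^2$. Hence $|J(h)|\le2t\ell^2\mathcal E(h)\le\mathcal E(h)/8$, by (12).

The cosines in (15) are at least $7/8$, and the sum over $E_2$ is nonnegative. The phase $\theta$ does not change along vertical edges inside $\Omega$, so $|f_x-f_y|=|h_x-h_y|$ on those edges. The bound on $T$ in Lemma 4.2 now gives, for every $u$,
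$$F(u)\ge\tfrac12\mathcal E(h)+\gamma\sum_{x\notin\Omega_0}|u_x|^2. \tag{17}$$

The trial vector $\tilde u=\psi e^{i\theta}$ has $h\equiv1$ and $f=e^{i\theta}$. By (15), Lemma 4.3 and (10), it satisfies $F(\tilde u)\le C/(MN)$ and $\tilde u^*D\tilde u\ge n$.

Let $u$ be any top eigenvector, scaled so that $\|u\|^2=n$. It minimizes $F(u)/u^*Du$, and $u^*Du\le5n$. Thus $F(u)\le C/(MN)$, and (17) yields
$$\mathcal E(h)\le\frac C{MN},\qquad\sum_{x\notin\Omega_0}|u_x|^2\le\frac{Cn}M. \tag{18}$$

**Step III: The eigenvector follows the phase $\theta$.** Let $\zeta_s$ be the mean of $h$ on $B_s$. Let $\mathcal E_s$ be the part of $\mathcal E(h)$ in the rectangle formed by $B_s$, $B_{s+1}$ and their door.

Join each vertex of $B_s$ to its translate in $B_{s+1}$ by a straight path. These $b^2$ paths have length $b+a_s$, and each edge lies on at most $b$ of them. By Cauchy–Schwarz,
$$|\zeta_{s+1}-\zeta_s|^2\le(1+a_s/b)\,\mathcal E_s.$$
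Since $\sum_s\mathcal E_s\le2\mathcal E(h)$, another application of Cauchy–Schwarz and (11) give $|\zeta_s-\zeta_1|^2\le6N\mathcal E(h)$ for every $s$. With the Poincaré inequality in each room, we obtain
$$\sum_{x\in\Omega_0}|h_x-\zeta_1|^2\le C(b^2+nN)\,\mathcal E(h)\le Cn/M. \tag{19}$$

For large $M$, (18) and (19) imply $|\zeta_1|\ge1/2$. By (10) and (19), all but $CM^{-1/2}n$ vertices lie in a room and satisfy $|h_x-\zeta_1|\le M^{-1/4}$. For such a vertex in $B_s$, (13) gives
$$\arg u_x=\arg\zeta_1+2\pi s/N+O(M^{-1/4}+N^{-1})\pmod{2\pi}.$$
The rooms have equal sizes. Hence any closed sector of angle $\pi/2$ contains at most $(1/4+CM^{-1/4}+C/N)n$ entries of $u$. For large $M$ and $M_1$, the accuracy is at most $1/4+\delta$.

**Step IV: Long edges.** If $m<M_1\ell$, take $m\ge4M_1$ and use the construction with $\ell'=\lfloor m/M_1\rfloor$. Then $4\le\ell'\le\ell\le4M_1\ell'$, so (16) changes only by a factor depending on $\delta$. ∎

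**Remark 4.4.** A bound on principal angles, such as the one in [9], cannot extend beyond $\epsilon$ of order $1/n$. Let 6 divide $m$, let $\Omega$ be a single vertex, and let $C\le\rho\le m$. Apply Lemma 4.2 with $P=-L\psi/\psi$ and $\mu=C\rho^{-2}$, and add only $E_1$ to the grid. Then
$$F(u)=\sum_{\text{grid edges}}\psi_x\psi_y|f_x-f_y|^2-T(f),$$
which is nonnegative and vanishes only for constant $f$. So $\psi$ is the top eigenvector of a $(C\rho^{-2},4,1)$-graph. By (8), the squared cosine of its angle with the true vector is $O(\rho^2/n)$. If $\rho$ is a large multiple of $n^{1/3}$, this graph is covered by Theorem 3.1, although its eigenvector is asymptotically orthogonal to the truth.

## 5. Other Groups and a More Robust Algorithm

The example in §4 turns the phase gradually, which a real vector cannot do. We exploit this in §5.1. In §5.2 we show that for rotations of a cube the spectral gap is the true limit.

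### 5.1. Recovering the Rotations One Bit at a Time

> **Algorithm 2 (Two-pass GCL).**
> 1. Replace each $r_{xy}$ by $r_{xy}^2\in\{\pm1\}$ and compute a real top eigenvector $v$. Put $\xi_x=1$ if $v_x>0$, and $\xi_x=i$ otherwise.
> 2. Give the original edges the connections $\bar\xi_xr_{xy}\xi_y$, and delete the edges whose new connection is not real. Compute a real top eigenvector $v'$.
> 3. Return $\hat z_x=\xi_x\operatorname{sign}(v'_x)$. A zero entry counts as a failure.

**Theorem 5.1.** *For every $K$ there is $c>0$ such that (a) and (b) hold for all $(\epsilon,\ell,K)$-graphs with $\epsilon\le c\ell^{-2}$.*

*(a) If all $z_x$ and $r_{xy}$ are real, then the top eigenvalue is simple, and a real top eigenvector has sign pattern $z$ or $-z$.*

*(b) For general $z$ and $r$, Algorithm 2 recovers the rotations exactly.*

*Conversely, for $2\le\ell\le m/2$, both conclusions fail for some $(160\ell^{-2},\ell,1)$-graph with real connections.*

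*Proof.* For (a), repeat Steps I and IV of §3.2 with real vectors. The sector condition now says that all entries have the same sign, which is an open condition on vectors without zero entries. Steps II and III are therefore unnecessary, and Step I uses only $\epsilon\ell^2\le c$.

For (b), apply (a) to the first pass. After replacing $z$ by $iz$ if needed, we get $\xi_x^2=z_x^2$ for all $x$. Thus $z_x\bar\xi_x\in\{\pm1\}$. Every reliable edge survives in the second pass and correctly measures the ratio of these signs. A second application of (a) recovers them.

For the converse, take $z\equiv1$. Add to the grid all horizontal edges of length $\ell$, with connection $-1$ and affinity $\epsilon/2$. Each vertex meets one or two of them, so $(4+\epsilon)/2\le d_x\le4+\epsilon$. Every nonnegative vector therefore has Rayleigh quotient at least $\epsilon/(2(4+\epsilon))$ in (1).

The vector $f_x=\cos(\pi x_1/\ell)$ has zero cost on the added edges. It satisfies $Q(f)\le\pi^2n/\ell^2$ and $\|f\|^2\ge n/4$, so its quotient is at most $8\pi^2/((4+\epsilon)\ell^2)$. For $\epsilon=160\ell^{-2}$ this is strictly smaller, and every real top eigenvector takes both signs. The first pass of Algorithm 2 returns a constant $\xi$, so its second pass fails on this same graph. ∎

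### 5.2. Rotations of a Cube

The conclusion of [9] suggests using the same algorithm with other rotation groups. Let $z_x$ and $r_{xy}$ now belong to the group of 24 rotation matrices of a cube, with transposition in place of conjugation in Definition 2.1. Let $U$ be the $3n\times3$ matrix of the top three eigenvectors. Normalize its $3\times3$ blocks by $\sum_xd_xU_x^TU_x=(\sum_xd_x)I$.

**Proposition 5.2.** *For every $(\epsilon,\ell,K)$-graph with $\epsilon\le c/n$, there is an orthogonal matrix $O$ such that $\|U_x-z_xO\|\le Cn\epsilon$ for all $x$. Rounding $U_xU_y^T$ then recovers all relative rotations. Conversely, for large $m$ there is a $(C/n,2,1)$-graph for which every $U_x$ has rank at most one.*

*Proof.* Take $z_x=I$. The constant vectors show that the three smallest eigenvalues of $I-D^{-1}S$ are at most $C\epsilon$. By (3), each column $u$ of $U$ satisfies $\|Lu\|_\infty\le a:=C\epsilon\|u\|_\infty$.

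For each scalar coordinate $f$ of $u$, the positive function $v=f-\min f+na$ satisfies $|Lv|\le v/n$. Lemma 3.2 with $R=2m$ gives $\max f-\min f\le Cna$. For small $n\epsilon$, the normalization then implies $\|u\|_\infty\le2$. All blocks are therefore within $Cn\epsilon$ of one matrix, and the normalization forces that matrix to be within $Cn\epsilon$ of an orthogonal one.

For the converse, add to the grid all horizontal edges of length 2, with affinity $\epsilon/2\le1/2$ and connection $\operatorname{diag}(-1,-1,1)$. The three coordinates decouple. In the third, the functions $\cos(j\pi(x_1-\frac12)/m)$, $j=0,1,2$, show that three eigenvalues are at most $C/n$. In each of the first two, the inequality $2|f_x|^2\le|f_x+f_y|^2+|f_x-f_y|^2$ on the added edges gives $Q(f)\ge c\epsilon\|f\|^2$. If $\epsilon$ is a large multiple of $1/n$, the first two rows of every $U_x$ therefore vanish. ∎

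In this example, the eigenvectors carry no information about the quarter-turns around the third axis.

## 6. Conclusion

When the reliable matches form a grid-like graph, the GCL algorithm tolerates false matches of length $\ell$ up to total affinity of order $(n\ell)^{-2/3}$ per piece. Theorem 4.1 shows that this order is optimal for $\ell\ge4$ and large $m$ divisible by 6. If false matches can join arbitrary pieces, the tolerance equals the spectral gap up to constants. If they have bounded length, it is larger by a factor of order $n^{1/3}$, and a second eigenvector computation removes the dependence on $n$.

These are worst-case statements about specific algorithms. The lower bound is not information-theoretic, since discarding the weak edges would solve our example. Our guarantee also needs more than the connectivity assumed in [9], and we do not claim that the graph construction of [9] always satisfies Definition 2.1. We have not optimized the constants.

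Three questions remain open here. The first is the threshold for weak false matches with random connections. The second is whether the additional eigenvectors proposed in the supplement of [9] improve the worst-case order. The third is which geometric quantity replaces the corridor length $n\epsilon^{1/2}$ for an arbitrary connected reliable graph.
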